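# Pattern Controllability of Oscillator Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhang proved that an ensemble controllable system with a continuous surjective output is pattern controllable. We remove the ensemble controllability hypothesis, and obtain necessary and sufficient conditions, for uncoupled oscillators indexed by a natural frequency that has a density on a compact positive interval. First, consider exponentially stable limit cycles in any dimension, started in their basins, and suppose that infinitely many prime harmonics of the phase response curve are nonzero at almost every frequency. Then pattern controllability holds under every input bound if and only if the output maps almost every cycle onto the output space. Second, consider phase models with a common smooth response curve of least period $2\pi$ and a nonconstant output. Then pattern controllability holds if and only if the output is surjective and the curve is not sinusoidal. In both cases one arbitrarily weak scalar input suffices, and only its starting time depends on the initial state.

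## I. Introduction

Populations of rhythmic units, such as neurons, circadian cells, and chemical oscillators, are among the principal examples of ensemble systems. Their members differ in natural frequency, receive a common input, and are observed collectively. The relevant control objective is therefore a distribution, for instance a synchronized or clustered one, and the main obstacle is the dephasing caused by the spread of frequencies.

Li and Zhang [1] formalized this objective as *pattern controllability* and derived it from ensemble controllability [1, Theorem 1]. That hypothesis is not necessary, and it is hard to verify for oscillators. The Lie algebraic methods of [2], [3] treat continuum ensembles that have no drift, or whose drift can be reversed by strong pulses. Finite collections of phase models were shown to be controllable in [4] using recurrence of the drift, which a continuum lacks, and phase patterns for finite collections were designed in [5]. The closest results on phase distributions [6]–[8] concern identical oscillators. We know of no earlier characterization for a continuum of frequencies.

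In this paper, we give two such characterizations, for frequencies with a density on a compact positive interval. Theorem 1 treats smooth families of stable limit cycles with infinitely many nonvanishing prime harmonics in their response. It retains only the surjectivity hypothesis of [1], restricted to the cycles, and applies to systems that are not ensemble controllable. Theorem 2 treats phase models with a common smooth response of least period $2\pi$, where sinusoidal curves turn out to be the only exceptions. Both theorems also strengthen the conclusion of [1]: the input can be arbitrarily weak, and its waveform does not depend on the initial state.

The mechanism is the two-pulse echo, known from plasma physics [9]. Ott, Platig, Antonsen, and Girvan [10] computed the small echo of two weak pulses for phase oscillators and observed that it vanishes for a sinusoidal response. Generating a second-order drift by oscillatory inputs is also a classical idea [11]. Our contribution is to accumulate frequency-selective echoes until almost the whole population is steered, despite the resonances that each pulse excites elsewhere. The negative result uses the analyticity in frequency introduced by Ott and Antonsen [12].

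Section II sets up the problem and reduces it to a capture property. Section III develops the echo analysis. Section IV proves the two theorems and gives examples. Three computations are deferred to the appendices.

## II. Distributional Control of Oscillator Ensembles

In this section, we describe the systems and the controllability notions. We then show that it suffices to steer oscillators whose phases are uniformly distributed.

### A. Oscillator Ensembles with Aggregated Measurements

Let $\lambda$ be a Borel probability measure on a compact set $\Omega\subset\mathbb R^d$, let $M$ be a manifold, and let $h:M\to N$ be a continuous map into a Polish space. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$. We consider

$$\Sigma:\qquad \frac{d}{dt}x(t,\beta)=F\big(x(t,\beta),\omega(\beta),u(t)\big),\qquad \mu_t=(h\circ x_t)_\#\lambda, \tag{1}$$

with a bounded measurable scalar input $u$, under two standing assumptions.

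**(A1)** The map $\omega:\Omega\to J=[\omega_-,\omega_+]\subset(0,\infty)$ is Borel, and $\omega_\#\lambda$ is absolutely continuous.

**(A2)** The field $F$ is smooth on $M\times J\times\mathbb R$, and solutions exist for all positive times. There is a smooth family of embeddings $\gamma_\omega:\mathbb T\to M$ such that $\gamma_\omega(\omega t)$ is an orbitally exponentially stable solution for $u=0$.

Put $\Gamma_\omega=\gamma_\omega(\mathbb T)$. An *initial state* is a Borel map $x_0$ such that $x_0(\beta)$ lies in the basin of $\Gamma_{\omega(\beta)}$.

On this basin there is an asymptotic phase $\Theta_\omega$, smooth in $(x,\omega)$, with $\Theta_\omega\circ\gamma_\omega=\mathrm{id}$. The unforced solution from $x$ approaches $\gamma_\omega(\Theta_\omega(x)+\omega t)$, uniformly for $x$ in compact sets [13], [14]. The *phase response curve* is

$$Z(\phi,\omega)=d\Theta_\omega\cdot\partial_uF(\gamma_\omega(\phi),\omega,0)=\sum_{k\in\mathbb Z}Z_k(\omega)e^{ik\phi}.$$

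Since $Z$ is smooth, $\sup_J|Z_k|$ decays faster than every power of $|k|$.

Let $d_P$ be the Prokhorov metric on the space $\mathcal P(N)$ of probability measures. As in the proof of [1, Theorem 1], *ensemble controllability* means approximate controllability of $x_t$ with respect to convergence in $\lambda$-measure.

**Definition 1 (Pattern controllability).** The system $\Sigma$ is *pattern controllable* if, for every initial state, $\mu_F\in\mathcal P(N)$, and $\varepsilon>0$, some input achieves $d_P(\mu_T,\mu_F)<\varepsilon$ at some $T>0$. It is pattern controllable *under the bound $\bar u$* if this is possible with $|u|\le\bar u$.

It is *universally pattern controllable* if, for every $\mu_F$ and $\varepsilon,\bar u>0$, there is $u:[0,T]\to[-\bar u,\bar u]$ with the following property. For every initial state and all sufficiently large $t_0$, applying zero input until time $t_0$ and then applying $u$ achieves $d_P(\mu_{t_0+T},\mu_F)<\varepsilon$.

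### B. Reduction to the Capture of Phases

Below, $\mathbb E_\xi$ denotes the average over $\xi\in\mathbb T$.

**Lemma 1 (Dephasing).** *Under (A1), let $f(\beta,\xi)$ be bounded, measurable in $\beta$, and continuous in $\xi\in\mathbb T$. Then $\int f(\beta,t\omega(\beta))\,d\lambda\to\int\mathbb E_\xi f\,d\lambda$ as $|t|\to\infty$.*

*Proof.* For $f=g(\beta)e^{ik\xi}$, apply the Riemann–Lebesgue lemma to the density of $\omega_\#(g\lambda)$. The general case follows from Fejér approximation in $\xi$ and dominated convergence. ∎

**Definition 2 (Capture).** A *target* is a family $(O_\omega)_{\omega\in J}$ of open subsets of $M$ that is constant on the parts of a finite Borel partition of $J$ and satisfies $O_\omega\cap\Gamma_\omega\ne\emptyset$. An input supported in $[-T,0]$ *captures* $(\omega,\phi)$ if the solution equal to $\gamma_\omega(\phi+\omega t)$ for $t\le-T$ lies in $O_\omega$ at time $0$.

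The system has the *capture property* if, for every target and every $\bar u>0$, inputs bounded by $\bar u$ can make the Lebesgue measure of the uncaptured part of $J\times\mathbb T$ arbitrarily small.

**Proposition 1.** *Suppose that $\Sigma$ has the capture property. If $h(\Gamma_{\omega(\beta)})=N$ for almost every $\beta$, then $\Sigma$ is universally pattern controllable. If $M=\mathbb T$ and $\omega$ is injective, then $\Sigma$ is ensemble controllable.*

*Proof.* Fix a target and an input $u$ on $[-T,0]$. The set $\mathcal C_\omega\subset\mathbb T$ of captured phases is open. Define

$$g_n(\omega,\phi)=\min\{1,(n\operatorname{dist}(\phi,\mathbb T\setminus\mathcal C_\omega)-1)_+\}.$$

The states that $u$ steers into $O_\omega$ form an open set containing the compact set $\gamma_\omega(\operatorname{supp}g_n(\omega,\cdot)-\omega T)$.

Now apply $u$ after waiting for a time $t_0$. For each $\beta$ and all large $t_0$, the indicator of $x(t_0+T,\beta)\in O_\omega$ is at least $g_n(\omega,\Theta_\omega(x_0(\beta))+\omega(t_0+T))$. Using Lemma 1 and then letting $n\to\infty$, we obtain

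$$\liminf_{t_0\to\infty}\lambda\{\beta:x(t_0+T,\beta)\in O_{\omega(\beta)}\}\ge\frac1{2\pi}\int|\mathcal C_{\omega(\beta)}|\,d\lambda. \tag{2}$$

The right side does not involve $x_0$. By (A1) and the capture property, it can be made arbitrarily close to $1$.

Approximate $\mu_F$ by a finite sum $\sum_j\alpha_j\delta_{y_j}$, and divide $J$ into intervals of $\omega_\#\lambda$-mass $\alpha_j$. On the $j$th interval, let $O_\omega$ be the preimage under $h$ of a small ball about $y_j$. If this set misses $\Gamma_\omega$, which happens with probability zero, replace it by $M$. Then (2) gives the first assertion.

If $\omega$ is injective, every desired state is a Borel function of $\omega$. Approximate it by a simple function and let $O_\omega$ be small arcs about its values. Then (2) gives the second assertion. ∎

## III. Echo Analysis for Oscillator Ensembles

We construct inputs backward in time, by keeping track of captured arcs and prepending pulses that lengthen them. Throughout this section, we fix a target and numbers $\delta,\bar u>0$. We use the dilation-invariant measure $dm=d\omega/\omega$ on $J$.

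### A. Response to Weak Pulses

A *pulse* is a real function $v\in C_c^\infty(\mathbb R)$ with $\int v=0$. Write $\hat v(\nu)=\int v(t)e^{i\nu t}dt$. Under the input $\eta v$ with $\eta$ small, the solution that starts as $\gamma_\omega(\phi+\omega t)$ is asymptotic to $\gamma_\omega(G_v(\phi)+\omega t)$. Here $G_v$ is the lift of a circle diffeomorphism, is smooth in $(\eta,\phi,\omega)$, and is the identity at $\eta=0$.

**Lemma 2.** *We have $G_v(\phi)=\phi+\eta A_v(\phi)+\eta^2B_v(\phi)+O(\eta^3)$, where $A_v(\phi)=\sum_kZ_k(\omega)\hat v(k\omega)e^{ik\phi}$. The mean $\bar B_v(\omega)$ of $B_v$ over $\phi$ satisfies*

$$\int_J|\bar B_v|\,dm\le C\|\hat v\|_2\big(\|\hat v\|_\infty+\|\hat v\|_2\big), \tag{3}$$

*with $C$ independent of $v$. If $M=\mathbb T$ and $F$ is affine in $u$, then*

$$\bar B_v(\omega)=\sum_kik|Z_k(\omega)|^2\int_0^\infty\rho_v(t)e^{ik\omega t}dt,\qquad \rho_v(t)=\int v(t'+t)v(t')\,dt'. \tag{4}$$

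The proof is in Appendix A.

### B. Pulse Pairs Acting on Arcs

A *configuration* is a Borel map $X=(a,b):J\to\mathbb R^2$ whose length $\ell=b-a$ lies in $(0,2\pi)$. Its center is $z=(a+b)/2$.

Let $\mathcal R$ consist of the configurations for which some input bounded by $\bar u$ captures the whole arc $[a(\omega),b(\omega)]$, for all $\omega$ outside a set of $m$-measure strictly less than $\delta$. The zero input shows that $\mathcal R\neq\emptyset$. Let $\overline{\mathcal R}$ be its closure among configurations under convergence in measure.

A *test function* is a bounded function $f(\omega,a,b)$ that is Borel in $\omega$ and continuous in $(a,b)$. We put

$$\langle f,X\rangle=\int_Jf(\omega,X(\omega))\,dm,\qquad S(f)=\sup_{X\in\mathcal R}\langle f,X\rangle=\sup_{X\in\overline{\mathcal R}}\langle f,X\rangle.$$

Take pulses $v,w$ and integers $0<p<q$. Writing $G^\alpha(\phi)=G(\phi+\alpha)-\alpha$, define

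$$H_\xi=\big(G_v^{p\xi}\circ G_w^{q\xi}\big)^{-1},\qquad Pf(\omega,a,b)=\mathbb E_\xi f(\omega,H_\xi a,H_\xi b).$$

**Lemma 3.** *For all small $\eta$ and every test function $f$, we have $S(Pf)\le S(f)$.*

*Proof.* Let $X\in\mathcal R$ be realized by $u$ on $[-T,0]$, and set

$$u_\tau(t)=u(t)+\eta v(t+p\tau)+\eta w(t+q\tau).$$

For large $\tau$ the three supports are disjoint, so $|u_\tau|\le\bar u$. The two pulses act on phases by $G_w^{q\xi}$ and then $G_v^{p\xi}$, with $\xi=-\omega\tau$.

Both pauses tend to infinity with $\tau$. Hence the solution that starts as $\gamma_\omega(\phi+\omega t)$ is within $o(1)$ of $\gamma_\omega(H_\xi^{-1}\phi-\omega T)$ at time $-T$, uniformly in $\phi$. Since the arcs are compact and $O_\omega$ is open, whenever $u$ captures $X(\omega)$, the input $u_\tau$ captures $H_\xi X(\omega)$ for all large $\tau$.

The inequality defining $\mathcal R$ is strict, so $H_{-\omega\tau}X\in\mathcal R$ for large $\tau$. Lemma 1, applied on $(J,m)$, gives $\langle f,H_{-\omega\tau}X\rangle\to\langle Pf,X\rangle$. ∎

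Set $V_k=Z_k(\omega)\hat v(k\omega)$ and $W_k=Z_k(\omega)\hat w(k\omega)$. Since $G_v^{-1}=\mathrm{id}-\eta A_v+\eta^2(A_vA_v'-B_v)+O(\eta^3)$, we have

$$H_\xi\phi=\phi-\eta D+\eta^2D_2+O(\eta^3),\qquad D(\phi,\xi)=A_v(\phi+p\xi)+A_w(\phi+q\xi). \tag{5}$$

Here $\mathbb E_\xi D=0$ and $\mathbb E_\xi D_2=E(\phi)-\bar B_v-\bar B_w$, where the *echo term* is

$$E(\phi)=\mathbb E_\xi\big[A_w'(\phi+q\xi)A_v(\phi+p\xi)\big]=\sum_{kq=lp}ikW_k\overline{V_l}\,e^{i(k-l)\phi}.$$

Suppose that $f=f(\omega,\ell)$ and its first three $\ell$-derivatives are bounded. Taylor's formula gives $Pf=f+\eta^2\mathcal Lf+O(\eta^3)$, with

$$\mathcal Lf=4f_\ell\sum_{\substack{k,l\ge1\\kq=lp}}k\sin\frac{(l-k)\ell}{2}\operatorname{Re}\big(W_k\overline{V_l}e^{-i(l-k)z}\big)+\frac12f_{\ell\ell}\,Q \tag{6}$$

and $Q=\mathbb E_\xi|D(b,\xi)-D(a,\xi)|^2$. By Parseval's identity,

$$Q\le16\sum_{k\ge1}\big(|V_k|^2+|W_k|^2\big),\qquad Q=8\sum_{k\ge1}\sin^2\frac{k\ell}2\,|V_k|^2\ \text{ if }w=0. \tag{7}$$

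These formulas make sense for arbitrary bounded Borel functions $\hat v,\hat w$ on $(0,\infty)$, extended by conjugate symmetry and by zero at the origin. The next estimate is uniform in such functions, however rapidly they oscillate.

**Lemma 4.** *Fix $f$ as above, $p<q$, and $R\ge1$. There is $C$ such that*

$$\langle\mathcal Lf,X\rangle\le\sigma^{-1}\big(S(f)-\langle f,X\rangle\big)+C\sqrt\sigma \tag{8}$$

*for all $X\in\overline{\mathcal R}$, all $\sigma\in(0,1]$, and all Borel $\hat v,\hat w$ that are bounded by $R$ and vanish on $(R,\infty)$.*

*Proof.* First let $v,w$ be pulses whose transforms have $L^\infty$ and $L^2$ norms at most $R'$. Then $D$, $E$, their $\phi$-derivatives, and the Lipschitz constant of $\mathcal Lf$ in $(a,b)$ are bounded in terms of $R'$. By (3), so is $\int(|\bar B_v|+|\bar B_w|)\,dm$. The $O(\cdot)$ terms below may depend on the pulses.

Take $\eta^2=\sigma/n$. Define $X_0=X$ and $X_{j+1}=H_{\xi_j}X_j$, with independent uniform $\xi_j$. The centered terms in (5) are martingale increments, hence orthogonal. Therefore, for $j\le n$,

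$$\mathbb E\big|a_j-a_0+j\eta^2(\bar B_v+\bar B_w)\big|\le\sqrt\sigma\|D\|_\infty+\sigma\|E\|_\infty+O(\eta), \tag{9}$$

and the same holds for $b_j$. Iterating Lemma 3 gives

$$\begin{aligned}S(f)\ge\langle P^nf,X\rangle&=\langle f,X\rangle+\eta^2\sum_{j<n}\mathbb E\langle\mathcal Lf,X_j\rangle+O(\eta)\\&\ge\langle f,X\rangle+\sigma\langle\mathcal Lf,X\rangle-C\sigma^{3/2}+O(\eta).\end{aligned}$$

Letting $n\to\infty$ proves (8), with $C$ depending on the pulses only through $R'$.

A function $\hat v$ as in the statement is an almost everywhere limit of smooth conjugate-symmetric functions that are bounded by $R$, supported in $[-R-1,R+1]$, and zero near the origin. Their inverse transforms are real Schwartz functions of mean zero, and hence limits of pulses in $L^1\cap L^2$. Thus $\hat v$ and $\hat w$ are almost everywhere limits of transforms of pulses with a common bound $R'=R'(R)$. Dominated convergence in (6) finishes the proof. ∎

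We call a Borel function $s:J\to\mathbb R$ a *free rotation* if $X+\sigma(s,s)\in\overline{\mathcal R}$ for all $X\in\mathcal R$ and $\sigma\ge0$. The zero function is always one.

**Lemma 5.** *Let $M=\mathbb T$ and let $F$ be affine in $u$. For any real, even, smooth $\hat v_0$ compactly supported in $\{0<|\nu|<\omega_-\}$, a free rotation is given by*

$$s(\omega)=\frac{\omega}{2\pi}\sum_{k\ne0}k^2|Z_k(\omega)|^2\int\frac{\hat v_0(\nu)^2}{k^2\omega^2-\nu^2}\,d\nu. \tag{10}$$

*Proof.* We have $A_{v_0}=0$. For $|x|\ge\omega_-$, Fourier inversion gives

$$\int_0^\infty\rho_{v_0}(t)e^{ixt}dt=\frac{i}{2\pi}\int\frac{x\,\hat v_0(\nu)^2}{x^2-\nu^2}\,d\nu.$$

So the right side of (4) equals $-s$ at $v_0$. If pulses $v$ tend to $v_0$ in $L^1$, then $A_v\to0$ and $\bar B_v\to-s$ uniformly.

Take $w=0$ and the test function $f=-\min\{1,|(a,b)-X(\omega)-\sigma(s,s)|\}$. Estimate (9) holds for every fixed $\sigma>0$. With Lemma 3, it yields $S(f)=0$ on letting $n\to\infty$ and then $v\to v_0$. ∎

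### C. Lengthening the Captured Arcs

A pulse tuned to harmonic $k$ at frequency $\omega$ also excites harmonic $l$ at frequency $k\omega/l$. Given Borel sets $I\subset U\subset J$, we say that $k$ has *leakage at most $Y\ge1$* if, for almost every $\omega\in I$,

$$Z_k(\omega)\ne0\quad\text{and}\quad\sum_{l\ge1:\ k\omega/l\in U}|Z_l(k\omega/l)|^2\le Y|Z_k(\omega)|^2.$$

In that case, let $I'\subset I$ and $|\hat v(k\omega)|=Y^{-1/2}\mathbf 1_{I'}(\omega)/|Z_k(\omega)|$. Dilation invariance of $m$ gives

$$\int_U\sum_{l\ge1}|V_l|^2\,dm\le m(I'). \tag{11}$$

The next proposition is the main step. Its test function is linear in $\ell$ outside $U$, so that the variance $Q$ created there has no cost.

**Proposition 2.** *Let $\varepsilon\in(0,1)$ and $Y\ge1$, and let $K$ be a finite set of positive integers with greatest common divisor $1$. There is $\Lambda>0$ such that, for all integers $0<p<q$, there is a smooth increasing function $\psi$ on $[0,2\pi]$ with $\psi(2\varepsilon)>-\varepsilon$ and the following property.*

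*Let $I\subset U\subset J$ be Borel sets. Let $\varrho\ge0$ be a bounded Borel function equal to $1$ on $U$ and to $0$ outside $J$. For $U'\subset U$, put*

$$f_{U'}(\omega,\ell)=\begin{cases}\psi(\ell),&\omega\in U',\\ \varrho(\omega)(\ell-2\pi),&\omega\notin U'.\end{cases}$$

*Assume that:*

*(a) every $k\in K$ has leakage at most $Y$, and $p,q$ have leakages at most $Y_p,Y_q$, where $p\ge\Lambda\sqrt{Y_pY_q}$;*

*(b) some free rotation $s$ satisfies $s(\omega)\ne r\,s(\omega/r)$ whenever $\omega\in I$, $r\ne1$, $rp$ and $rq$ are positive integers, and $\varrho(\omega/r)\ne0$.*

*Then $S(f_{U\setminus I})\ge S(f_U)-\varepsilon\,m(I)$.*

*Proof.* **Choice of $\psi$.** Choose a smooth $\psi_0$ and constants $c_1,c_2>0$ such that $\psi_0'\ge c_1$, $\psi_0''\ge-c_2$, and

$$\psi_0(\varepsilon)<-2\pi,\qquad-\varepsilon<\psi_0(2\varepsilon)<\psi_0(2\pi)<0. \tag{12}$$

Since $\gcd K=1$, the number

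$$g=\min_{\varepsilon\le\ell\le2\pi-\varepsilon}\ \max_{k\in K}\ \sin^2(k\ell/2)$$

is positive. Put $c_3=2c_2Y/g$ and $j=q-p$.

For $\alpha\in(0,1/2)$, let $\chi:[0,2\pi]\to[0,1]$ be smooth, equal to $1$ where $|\sin(j\ell/2)|\le\alpha$, and equal to $0$ where $|\sin(j\ell/2)|\ge2\alpha$. Then $\int\chi\le4\pi\alpha$ for every $j$. Define

$$\psi(\ell)=\psi_0(\ell)+c_3\int_0^\ell(\ell-t)\chi(t)\,dt.$$

We have $\psi'\ge c_1$, $\psi''+c_2\ge c_3\chi$, and $0\le\psi-\psi_0\le8\pi^2c_3\alpha$. Fix $\alpha$, independently of $p$ and $q$, so small that $\psi$ also satisfies (12). Set $\Lambda=5c_2/(\alpha c_1)$.

Let $X\in\mathcal R$ and $R\ge\max\{1,\omega_+\max(K\cup\{q\})\}$. Let $I_R$ be the part of $I$ where $|Z_k|\ge1/R$ for all $k\in K\cup\{p,q\}$. The set

$$\{\omega\in I_R:\varepsilon\le\ell(\omega)\le2\pi-\varepsilon\}$$

is a union of $|K|+1$ Borel sets $I'$ of the two types below. We show that each satisfies

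$$4c_2\,m(I')\le\sigma^{-1}\big(S(f_U)-\langle f_U,X\rangle\big)+C\sqrt\sigma, \tag{13}$$

where $C$ is independent of $X$ and of $\sigma\in(0,1]$.

**Type 1: on $I'$, we have $|\sin(j\ell/2)|\le\alpha$ and $\sin^2(k\ell/2)\ge g$ for a fixed $k\in K$.** Take $\hat w=0$ and $\hat v(k\omega)=Y^{-1/2}\mathbf 1_{I'}(\omega)/Z_k(\omega)$. By (7) and (11), $Q\ge8g/Y$ on $I'$ and $\int_UQ\,dm\le8m(I')$. Hence

$$\langle\mathcal Lf_U,X\rangle=\frac12\int_U(\psi''+c_2)Q\,dm-\frac{c_2}2\int_UQ\,dm\ge\Big(\frac{4c_3g}{Y}-4c_2\Big)m(I')=4c_2m(I').$$

Lemma 4 gives (13).

**Type 2: on $I'$, we have $|\sin(j\ell/2)|>\alpha$.** For $\vartheta\ge0$, the configuration $X^\vartheta=X+\vartheta(s,s)\in\overline{\mathcal R}$ has the same lengths as $X$ and has center $z^\vartheta=z+\vartheta s$. Take

$$\hat v(q\omega)=\frac{\mathbf 1_{I'}(\omega)}{\sqrt{Y_q}\,Z_q(\omega)},\qquad \hat w(p\omega)=\frac{\mathbf 1_{I'}(\omega)\,e^{ijz^\vartheta(\omega)}\operatorname{sgn}\sin(j\ell(\omega)/2)}{\sqrt{Y_p}\,Z_p(\omega)}.$$

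We split $\langle\mathcal Lf_U,X^\vartheta\rangle$ according to (6).

- The term $(k,l)=(p,q)$ contributes at least $4\Lambda\alpha c_1m(I')=20c_2m(I')$.
- The term containing $Q$ vanishes outside $U$. By (7) and (11), it contributes at least $-16c_2m(I')$.
- Every other term has $(k,l)=(rp,rq)$ with $r\ne1$. It is supported at the frequencies $\omega/r$ with $\omega\in I'$ and $\varrho(\omega/r)\ne0$, so only finitely many $r$ occur. It depends on $\vartheta$ only through the factor $\exp\big(ij\vartheta[s(\omega)-r\,s(\omega/r)]\big)$. By (b) and dominated convergence, its average over $0\le\vartheta\le n$ tends to zero as $n\to\infty$.

Averaging (8) over $\vartheta$ therefore gives (13).

**Conclusion.** Let $X_n\in\mathcal R$ be a maximizing sequence for $f_U$. In (13), let $n\to\infty$, then $\sigma\to0$, and finally $R\to\infty$. This shows that

$$m\{\omega\in I:\varepsilon\le\ell_n(\omega)\le2\pi-\varepsilon\}\to0.$$

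For $\ell\notin[\varepsilon,2\pi-\varepsilon]$, the inequalities (12) give $\psi(\ell)\le\ell-2\pi+\varepsilon$. Consequently $\liminf_n\langle f_{U\setminus I},X_n\rangle\ge S(f_U)-\varepsilon m(I)$. ∎

## IV. Characterizations of Pattern Controllability

We now apply Proposition 2 in two ways. For general limit cycles, prime harmonics allow us to avoid leakage altogether. For phase models, we control leakage by sweeping from high to low frequencies. In both cases, we use that the input realizing $X\in\mathcal R$ leaves uncaptured a set of $(dm\,d\phi)$-measure at most

$$2\pi\delta+\int_J(2\pi-\ell)\,dm. \tag{14}$$

### A. Ensembles of Limit Cycles

**Theorem 1.** *Let $\Sigma$ satisfy (A1) and (A2). Suppose that there are infinitely many primes $k$ such that $Z_k(\omega)\ne0$ for almost every $\omega\in J$. Then the following are equivalent.*

*(i) $h(\Gamma_{\omega(\beta)})=N$ for $\lambda$-almost every $\beta$.*

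*(ii) $\Sigma$ is pattern controllable under every bound $\bar u>0$.*

*(iii) $\Sigma$ is universally pattern controllable.*

*Proof.* Clearly (iii) implies (ii).

Assume (ii) and fix $y\in N$. Starting from $x_0(\beta)=\gamma_{\omega(\beta)}(0)$, choose inputs $|u_n|\le1/n$ whose final output measures tend to $\delta_y$. Along a subsequence, the final outputs tend to $y$ almost everywhere. An exponentially stable orbit is stable under small persistent perturbations, so the distance from the final states to $\Gamma_{\omega(\beta)}$ tends to zero. Thus $y\in h(\Gamma_{\omega(\beta)})$ almost everywhere. Since these images are compact, letting $y$ range over a countable dense set gives (i).

To show that (i) implies (iii), it suffices by Proposition 1 to prove the capture property. Let $K$ consist of two of the given primes. Divide $[\omega_-,\omega_+)$ into finitely many bands $[\omega_1,\omega_2)$ with $\omega_2/\omega_1\le1+1/\max K<2$. Put

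$$\Delta_c(X)=\int_c^{\omega_+}(2\pi-\ell)\,dm.$$

We show that $\inf_{\mathcal R}\Delta_{\omega_2}=0$ implies $\inf_{\mathcal R}\Delta_{\omega_1}=0$. Since $\Delta_{\omega_+}=0$ and $\delta$ is arbitrary, induction and (14) then finish the proof.

For $n\ge1$, let $\varrho$ equal $n$ on $[\omega_2,\omega_+]$, $1$ on the band, and $0$ elsewhere. The function $f_\emptyset=\varrho(\ell-2\pi)$ satisfies $S(f_\emptyset)\ge-2\pi m(J)$ by the induction hypothesis. Given $\varepsilon$, take $\Lambda$ from Proposition 2 with $Y=1$, and choose $\Lambda\le p<q$ among the given primes.

Logarithms of primes are linearly independent over $\mathbb Q$. By Kronecker's theorem, there is a real $t$ for which, modulo $1$, the number $t\log p$ is close to $1/2$ and $t\log p'$ is close to $0$ for all other primes $p'<2p$. We may thus arrange that

$$\operatorname{dist}\big(t\log(p/l),\mathbb Z\big)>1/3\qquad(1\le l<2p,\ l\ne p).$$

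Partition the band according to which third of $[0,1)$ contains the fractional part of $t\log\omega$. No class contains both $\omega$ and $p\omega/l$ with $l\ne p$. Doing the same for $q$ and intersecting gives nine classes.

Fix $X\in\mathcal R$, and let $I=U$ be the part of one class where $\ell\ge2\varepsilon$. Then $p$ and $q$ have leakage at most $1$. So does each $k\in K$, because the band is narrow. If $rp$ and $rq$ are positive integers and $r\ne1$, then $r\ge2$. In that case $\omega/r<\omega_1$ and $\varrho(\omega/r)=0$, so (b) holds with $s=0$. Proposition 2 gives

$$S(f_\emptyset)\ge\langle f_I,X\rangle-\varepsilon m(I)\ge\langle f_\emptyset,X\rangle+\int_I(2\pi-\ell)\,dm-2\varepsilon m(I).$$

Summing over the classes and letting $\varepsilon\to0$, we find

$$\int_{\omega_1}^{\omega_2}(2\pi-\ell)\,dm\le9\big(S(f_\emptyset)-\langle f_\emptyset,X\rangle\big).$$

Along a maximizing sequence for $f_\emptyset$, the left side tends to zero, while $\limsup\Delta_{\omega_2}\le2\pi m(J)/n$. Since $n$ is arbitrary, $\inf_{\mathcal R}\Delta_{\omega_1}=0$. ∎

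**Remark 1.** If $F$ and $\gamma$ are real analytic, then so is each $Z_k(\omega)$. It then suffices to check the hypothesis on prime harmonics at a single frequency.

### B. Ensembles of Phase Models

Consider now $M=\mathbb T$ and

$$\frac{d}{dt}\theta(t,\beta)=\omega(\beta)+Z(\theta(t,\beta))\,u(t), \tag{15}$$

where $Z$ is smooth with least period $2\pi$. Equivalently, the indices of its nonzero Fourier coefficients have greatest common divisor $1$. We call $Z$ *sinusoidal* if it is a linear combination of $1$, $\cos\theta$, and $\sin\theta$. We begin with the obstruction in this case.

**Proposition 3.** *Let $\omega$ have an absolutely continuous distribution on $\mathbb R$. Fix $\theta_0\in\mathbb R$ and $c\ge0$, and consider*

$$\dot\theta=\omega+\alpha_0(t)+\operatorname{Re}\big(\overline{\alpha_1(t)}e^{i\theta}\big),\qquad\theta(0)=\theta_0+c\omega,$$

*with integrable forcings $\alpha_0(t)\in\mathbb R$ and $\alpha_1(t)\in\mathbb C$ independent of $\omega$. As the forcings and the time $T>0$ vary, every weak limit of distributions of $\theta(T)$ is either a point mass or absolutely continuous.*

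*Proof.* The variable $\zeta=e^{i\theta}$ satisfies $\dot\zeta=i(\omega+\alpha_0)\zeta+\frac i2(\overline{\alpha_1}\zeta^2+\alpha_1)$. As in [12], we extend this equation to $\operatorname{Im}\omega\ge0$. There $|\zeta(0)|\le1$ and

$$\frac{d}{dt}(1-|\zeta|^2)=2\operatorname{Im}\omega\,|\zeta|^2+\operatorname{Re}(i\overline{\alpha_1}\zeta)(1-|\zeta|^2).$$

Thus $g(\omega)=\zeta(T,\omega)$ is holomorphic in the upper half-plane, continuous up to $\mathbb R$, and bounded by $1$. It has modulus $1$ on $\mathbb R$, and $|g(i)|<1$.

Let $d\nu=d\omega/(\pi(1+\omega^2))$. Poisson's formula gives $\int g^kd\nu=g(i)^k$ for all $k\ge0$. Hence $g_\#\nu$ is the Poisson measure $\pi_{g(i)}$ on the circle, which is a case of Löwner's lemma.

Write the distribution of $\omega$ as $\varphi\nu$. For each $R$, its image under $g$ is dominated by $R\pi_{g(i)}$ plus a measure of mass $\int(\varphi-R)_+d\nu$. This mass is independent of $g$ and tends to zero as $R\to\infty$. Along a subsequence, $g(i)\to\zeta_*$, and the weak limit is then absolutely continuous with respect to $\pi_{\zeta_*}$. The latter measure has a density if $|\zeta_*|<1$ and is a point mass if $|\zeta_*|=1$. ∎

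For the positive direction we need harmonics with small leakage. For a response curve that may depend on $\omega$, put

$$Y_k=1+\frac{\sum_{l>k}\sup_J|Z_l|^2}{\inf_J|Z_k|^2}, \tag{16}$$

with $Y_k=\infty$ if the denominator vanishes. The next two lemmas are proved in Appendices B and C.

**Lemma 6.** *If $Z$ in (15) is not a trigonometric polynomial, then $\sup_{0<p<q}p/\sqrt{Y_pY_q}=\infty$.*

When $Z$ is a trigonometric polynomial, a small constant input creates the missing harmonics. For small $\kappa$, define

$$\phi_\kappa(\theta)=c(\kappa)\int_0^\theta\frac{d\theta'}{1+\kappa Z(\theta')},\qquad Z^\kappa\circ\phi_\kappa=\phi_\kappa'Z,$$

where $c(\kappa)$ is determined by $\phi_\kappa(2\pi)=2\pi$.

**Lemma 7.** *Let $Z$ be a trigonometric polynomial whose two highest harmonics are $n>n'\ge1$. For every $j\ge1$, the $j$th Taylor coefficient of $\kappa\mapsto Z^\kappa$ at $0$ is a trigonometric polynomial of degree exactly $d_j=jn+n'$.*

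**Theorem 2.** *Consider (15) under (A1), with $Z$ smooth of least period $2\pi$, and suppose that $N$ has at least two points. Then the following are equivalent.*

*(i) $h$ is surjective and $Z$ is not sinusoidal.*

*(ii) The system is pattern controllable.*

*(iii) The system is universally pattern controllable.*

*Proof.* Again (iii) implies (ii).

Assume (ii). Since $h(\mathbb T)$ is closed, $h$ must be surjective. Then $N$ is connected, hence uncountable, and so it has points $y_1\ne y_2$ whose preimages are Lebesgue null. The measure $\frac12(\delta_{y_1}+\delta_{y_2})$ is the image of neither a point mass nor an absolutely continuous measure. By Proposition 3 and compactness of $\mathcal P(\mathbb T)$, it cannot be approached from a constant initial state when $Z$ is sinusoidal. This proves (i).

Assume (i). By Proposition 1, it suffices to prove the capture property. Fix a target, and let $\varepsilon$ be so small that every $O_\omega$ contains a closed arc of length $4\varepsilon$. Choose a finite set $K$ of positive harmonics of $Z$ with $\gcd K=1$, and choose $Y>\max_{k\in K}Y_k$. Let $\Lambda$ be given by Proposition 2. In (10), fix a nonzero $\hat v_0$ supported in $|\nu|<\omega_-/4$. Then $s(\omega)/\omega$ is strictly decreasing on $[\omega_-/2,\infty)$.

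*Case I ($Z$ is not a trigonometric polynomial).* By Lemma 6, choose $p<q$ with $p\ge\Lambda\sqrt{Y_pY_q}$. Divide $[\omega_-,\omega_+)$ into finitely many layers $I=[\omega_1,\omega_2)$ with

$$\omega_2/\omega_1\le1+1/\max(K\cup\{q\}).$$

For each layer, take $U=[\omega_-,\omega_2)$ and $\varrho=\mathbf 1_J$. If $k\in K\cup\{p,q\}$, $1\le l<k$, and $\omega\in I$, then $k\omega/l>\omega_2$. Thus the leakage of $k$ is at most the number in (16), and (a) holds. Strict monotonicity of $s(\omega)/\omega$ gives (b).

Apply Proposition 2 to the layers from top to bottom, with the same $\psi$. The zero input captures arcs of length at least $2\varepsilon$, so

$$S(f_\emptyset)\ge S(f_J)-\varepsilon m(J)\ge-2\varepsilon m(J). \tag{17}$$

Since $\varepsilon$ and $\delta$ are arbitrarily small, (14) gives the capture property.

*Case II ($Z$ is a trigonometric polynomial).* Since $Z$ is not sinusoidal and has least period $2\pi$, Lemma 7 applies. Fix $j\ge1$ with $p=d_j\ge2\Lambda$, and put $q=d_{j+1}$.

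Replace the input by $u_0+u$, where $0<u_0\le\bar u/2$ is constant and $|u|\le\bar u/2$. With $\kappa=u_0/\omega$ and $\phi=\phi_\kappa(\theta)$, the system becomes

$$\dot\phi=\tilde\omega+Z^\kappa(\phi)u,\qquad\tilde\omega=\omega\,c(u_0/\omega).$$

As $u_0\to0$, both $\omega\mapsto\tilde\omega$ and $\phi_\kappa$ tend smoothly to the identity. The new system therefore satisfies (A2) on the image $\tilde J$ of $J$, and its targets contain arcs of length $2\varepsilon$. For small $u_0$, it also has the remaining properties used in Case I:

- For $k\in K$, the numbers (16) remain below $Y$ by continuity.
- Lemma 7 and Taylor's theorem in $C^1(\mathbb T)$ give $|Z^\kappa_p|\ge C^{-1}\kappa^j$ and $|Z_l^\kappa|\le C\kappa^{j+1}/l$ for $l>p$. Hence $Y_p=1+O(u_0^2)$, and likewise $Y_q=1+O(u_0^2)$. Thus $p\ge\Lambda\sqrt{Y_pY_q}$.
- The new function $s(\tilde\omega)/\tilde\omega$ differs uniformly by $o(1)$ from the original one, which is continuous and strictly decreasing. Every $r$ in (b) satisfies $|r-1|\ge1/p$, so (b) holds.

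The argument of Case I now yields (17) on $\tilde J$. Apply the resulting input $u_0+u$ on $[-T,0]$ to the original system. The changes of frequency and phase distort the measure of the uncaptured set by a factor bounded independently of $\varepsilon$ and $\delta$. The capture property follows. ∎

For these systems we also obtain a converse of [1, Theorem 1].

**Corollary 1.** *In the setting of Theorem 2, let $\omega$ be injective and $h$ surjective. Then pattern controllability and ensemble controllability are equivalent, and both hold exactly when $Z$ is not sinusoidal.*

*Proof.* If the system is pattern controllable, the proof of Theorem 2 gives the capture property, and Proposition 1 gives ensemble controllability. The reverse implication is [1, Theorem 1]. ∎

### C. Examples

**Example 1 (Pattern control without ensemble control).** On $M=\mathbb C\setminus\{0\}$, with frequencies satisfying (A1), consider

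$$\dot x=(1+i\omega-|x|^2)x+ix\,e^{\omega\operatorname{Re}x}u,\qquad h(x)=x/|x|\in\mathbb S^1.$$

The input does not affect $|x|$, so the system is not ensemble controllable and [1, Theorem 1] does not apply. The response curve is $e^{\omega\cos\phi}$, all of whose Fourier coefficients are positive. By Theorem 1, the system is universally pattern controllable.

**Example 2 (Kuramoto oscillators).** The synchronization example in [1] is

$$\dot\theta=\omega+Kr(t)\sin(\psi(t)-\theta)+u(t)\sin\theta,$$

where $K$ is the coupling strength and $re^{i\psi}$ is the mean field. Along any solution, the last two terms form a forcing of the type in Proposition 3. Hence, when the frequencies have a density, no input and no coupling strength can bring a synchronized population arbitrarily close to a distribution with exactly two atoms. This network is not pattern controllable.

In contrast, under (A1), the uncoupled model (15) with $Z=\sin\theta+\alpha\sin2\theta$ is universally pattern controllable for every $\alpha\ne0$.

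## V. Conclusion

For uncoupled oscillator ensembles satisfying (A1) and (A2), we have replaced the hypothesis of ensemble controllability by explicit conditions on the output and the phase response curve. They are necessary and sufficient within the classes of Theorems 1 and 2, and they yield arbitrarily weak waveforms that do not depend on the initial state. The proofs establish existence and give no bound on the control time. Such bounds, and positive results for coupled oscillators, remain open here.

## Appendices

### A. Proof of Lemma 2

Write $d\Theta_\omega\cdot F(x,\omega,u)=\omega+u\mathcal Z(x,\omega,u)$, where $\mathcal Z$ is smooth and $\mathcal Z(\gamma_\omega(\phi),\omega,0)=Z(\phi,\omega)$. Then

$$G_v(\phi)-\phi=\eta\int v(t)\,\mathcal Z(x(t),\omega,\eta v(t))\,dt.$$

Setting $\eta=0$ in the integral gives $A_v$. By the variational equation and the Floquet decomposition along the cycle,

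$$\partial_\eta x(t)\big|_{\eta=0}=\int_{-\infty}^tv(t')\Big[Z(\phi+\omega t')\gamma_\omega'(\phi+\omega t)+O\big(e^{-c(t-t')}\big)\Big]dt',$$

with $c>0$, uniformly in $\phi$ and $\omega$. Therefore

$$B_v(\phi)=\iint_{t'<t}v(t)v(t')\,Z'(\phi+\omega t)Z(\phi+\omega t')\,dt'dt+O(\|v\|_2^2).$$

The remainder contains the term $\int v^2\partial_u\mathcal Z\,dt$ and the exponentially decaying kernel, which is bounded by Young's inequality. Its constant is independent of $v$. Both contributions vanish if $M=\mathbb T$ and $F$ is affine in $u$.

The mean of the double integral over $\phi$ is the right side of (4). Since $\hat\rho_v=|\hat v|^2$, Plancherel's theorem bounds the $L^2$ norm of the transform of $\mathbf 1_{[0,\infty)}\rho_v$ by $\|\hat v\|_\infty\|\hat v\|_2$. The Cauchy–Schwarz inequality and the rapid decay of $\sup_J|Z_k|$ give (3). ∎

### B. Proof of Lemma 6

Put $S_k=\sum_{l\ge k}|Z_l|^2>0$ and $y_k=1/Y_k=|Z_k|^2/S_k$. Then $S_{k+1}=(1-y_k)S_k$.

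Suppose that $p^2y_py_q\le C^2$ for all $p<q$. Then $y_k\le1/2$ for all large $k$. Moreover, each block $2^n\le k<2^{n+1}$ contains at most one index with $y_k>C2^{-n}$. So the sum of $y_k$ over a block is at most $1+C$.

Since $1-y\ge4^{-y}$ on $[0,1/2]$, we obtain $S_{2^{n+1}}\ge4^{-(1+C)}S_{2^n}$ for all large $n$. Thus $S_k$ decays at most polynomially, which contradicts the smoothness of $Z$. ∎

### C. Proof of Lemma 7

Define the periodic function $\Xi^\kappa$ by $\partial_\kappa\phi_\kappa=-\Xi^\kappa\circ\phi_\kappa$. Differentiating $Z^\kappa\circ\phi_\kappa=\phi_\kappa'Z$ and $\log\phi_\kappa'=\log c-\log(1+\kappa Z)$ in $\kappa$ gives

$$\partial_\kappa Z^\kappa=\Xi^\kappa(Z^\kappa)'-(\Xi^\kappa)'Z^\kappa,\qquad c(\kappa)(\Xi^\kappa)'=Z^\kappa-\frac{dc}{d\kappa}. \tag{18}$$

Denote the Taylor coefficients in $\kappa$ by $Z^{[j]}$ and $\Xi^{[j]}$, and put $d_0=n$. Suppose that, for $l\le j$, the function $Z^{[l]}$ has degree $d_l$ and leading coefficient $z_l\ne0$. This holds for $j=0$.

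The degrees $d_l$ increase strictly and $c(0)=1$. The second equation in (18) therefore shows that $\Xi^{[l]}$ has degree $d_l$ and leading coefficient $z_l/(id_l)$. The first equation gives

$$(j+1)Z^{[j+1]}=\sum_{l=0}^j\Big(\Xi^{[l]}(Z^{[j-l]})'-(\Xi^{[l]})'Z^{[j-l]}\Big).$$

For $j=0$, the coefficient at an index $k>n$ is $\sum_{a+b=k}(b/a-1)Z_aZ_b$, with $1\le a,b\le n$. If $k\ge n+n'$, only the pairs $(n,n)$, $(n,n')$, and $(n',n)$ can occur, and the first contributes zero. Hence $Z^{[1]}$ has degree $n+n'$ and

$$z_1=\frac{(n-n')^2}{nn'}Z_nZ_{n'}\ne0.$$

For $j\ge1$, the terms with $0<l<j$ have degree at most $jn+2n'<d_{j+1}$. The terms $l=0$ and $l=j$ have degree at most $d_{j+1}$, and together they give

$$(j+1)z_{j+1}=\frac{(d_j-n)^2}{nd_j}Z_nz_j\ne0.$$

This completes the induction. ∎
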